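\documentclass[11pt]{article}
\usepackage{amsfonts, amsmath, amsthm, amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\def\e{\varepsilon}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Th}{Theorem}[section]

\begin{document}

\begin{center}
\textbf{Choosing the best of several solutions without function values in stochastic convex optimization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A standard way to raise the confidence level in stochastic optimization is to compute several approximate solutions and keep the one with the smallest objective value. We ask what this last step costs when only stochastic subgradients are available. For $K$ candidates in $\R^n$, accuracy $\e$ and failure probability $\sigma$, the number of oracle calls which is necessary and sufficient for $n\ge4$ is of order $K^{(n-3)/(n-1)}\e^{-2}\ln(1/\sigma)$, with absolute constants. This holds until $K$ reaches $(c/\e)^{(n-1)/2}$. Beyond that point the cost is $\e^{-(n+1)/2}$, up to logarithms and constants depending on $n$. For $n\le2$ the cost does not grow with $K$, and in the critical dimension $n=3$ it grows polylogarithmically. Thus, from dimension three on, naming the best candidate is strictly harder than finding an equally good point in the convex hull of the candidates.
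\end{abstract}

\section{Introduction}
Let $Q\subset\R^n$ be a convex compact set contained in a Euclidean ball of radius $R$, and let $f$ be a convex function on $Q$. We consider the problem
\begin{equation}\label{eq:P}
\min_{x\in S} f(x),\qquad S\subset Q,\quad |S|\le K,
\end{equation}
where $S$ is a given list of candidates. Values of $f$ are not available. At any $x\in Q$ one can request a random vector $g(x,\xi)$, with a fresh independent $\xi$ at each call, such that
\begin{equation}\label{eq:As}
\E_\xi\, g(x,\xi)\in\partial f(x),\qquad \E_\xi\|g(x,\xi)\|^2\le M^2 .
\end{equation}
The norm is Euclidean throughout. The main example is $f(x)=\E f(x,\xi)$ with $g=\nabla_xf(x,\xi)$.

A random point $\hat x\in S$ is an $(\e,\sigma)$-solution of \eqref{eq:P} if $\Prob\{f(\hat x)-\min_S f>\e\}\le\sigma$. We denote by $T(n,K,\e,\sigma)$ the least number such that, for any $Q$ and $S$, some adaptive randomized method with at most that many oracle calls returns an $(\e,\sigma)$-solution for all $f$ and $g$ satisfying \eqref{eq:As}. Only oracle calls are counted. The natural unit of cost is
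\[
T_0=\frac{M^2R^2}{\e^2}\ln\frac1\sigma .
\]
Indeed, $O(T_0)$ calls of a clipped subgradient method minimize $f$ over the whole convex hull of $S$ to accuracy $\e$ with probability $1-\sigma$, whatever $n$ and $K$ are (see, e.g., \cite{SGD}).

Problem \eqref{eq:P} is the last step of the classical parallel scheme, in which the best of several independent runs is kept. Dvurechensky, Gasnikov and Lagunovskaya \cite{DGL} point out that this step needs function values, and replace it by averaging. Davis et al.\ \cite{DDXZ} avoid it for strongly convex problems. When the candidates come from different methods or stepsizes, the choice is usually made with noisy function values \cite{AK,LKBCH}. With independent noisy values and no further structure, this is best-arm identification, which costs $\Theta(KT_0)$ \cite{EMM,MT}. We have not found the complexity of the selection step under \eqref{eq:As} in the literature. Our goal is to determine it.

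The answer for $n\ge4$ is $K^{(n-3)/(n-1)}T_0$, as long as $K$ is below a saturation level (Theorem~\ref{Th:main}). The exponent has two sources. First, subgradients allow one to compare two points at distance $r$ at a cost proportional to $r^2$. Second, by convexity, only the candidates near a single level set of $f$ are in serious competition, and $K$ points on such a hypersurface have spacing about $K^{-1/(n-1)}$. This level set is unknown. We follow it by running Stochastic Mirror Descent in the cells of finer and finer partitions of $S$.

Several tools are borrowed. Hierarchical partitions are standard for Lipschitz bandits \cite{BMSS}. The median trick is from \cite{NY}, and elimination with geometrically varying accuracies is from \cite{EMM,FOPS}. For very long lists we localize Kelley's method \cite{Kel} and count its steps with Dudley's device of shifting points along normals \cite{Dud}. The lower bounds use a change of measure as in \cite{MT}.

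\section{Stochastic Mirror Descent and comparison of points}
This section collects the estimates from which the method is built. After rescaling we assume that $M=R=1$ and that $Q$ lies in the unit ball. By \eqref{eq:As}, $f$ is then $1$-Lipschitz. The letters $c,C$ denote positive absolute constants and $c_n,C_n$ denote positive constants depending on $n$. Their values may change from line to line.

Let $a\in Q$ and $B=\{x\in Q:\|x-a\|\le r\}$. Stochastic Mirror Descent (SMD) in the Euclidean setup starts at $x^0=a$ and takes $x^{k+1}$ to be the projection of $x^k-hg(x^k,\xi^k)$ onto $B$. For $h=r/\sqrt N$, the average $\bar x^N$ of $x^0,\dots,x^{N-1}$ satisfies \cite{NJLS}
\begin{equation}\label{eq:SMD}
\E f(\bar x^N)-\min_B f\le r/\sqrt N .
\end{equation}

\begin{Prop}\label{Prop:est}
Let $\eta>0$, $\sigma\le1/2$ and $y\in B$. Each of the quantities
\[
\text{a) } f(y)-f(a),\qquad \text{b) } \min_Bf-f(a)
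\]
can be estimated within $\eta$, with probability $1-\sigma$, using $Cr^2\eta^{-2}\ln(1/\sigma)$ calls. Moreover, c) the vector $\E g(a,\xi)$ can be estimated within $\eta$, with probability $1-\sigma$, using $C(1+\eta^{-2})\ln(1/\sigma)$ calls.
\end{Prop}
\begin{proof}
If $r\le\eta$, zero is a valid answer in a) and b), so let $r>\eta$. It suffices to succeed with probability $3/4$ using $Cr^2/\eta^2$ calls. By Hoeffding's inequality, the median of $\lceil8\ln(1/\sigma)\rceil$ independent trials then succeeds with probability $1-\sigma$.

For a), let $U$ be uniform on $[0,1]$. The variable $\langle g(a+U(y-a),\xi),y-a\rangle$ has mean $f(y)-f(a)$ and second moment at most $r^2$. Average $\lceil4r^2/\eta^2\rceil$ copies and apply Chebyshev's inequality.

For b), take $N=\lceil256r^2/\eta^2\rceil$. By \eqref{eq:SMD} and Markov's inequality, $f(\bar x^N)-\min_Bf\le\eta/2$ with probability $7/8$. Then use a) to estimate $f(\bar x^N)-f(a)$ within $\eta/2$ with probability $7/8$.

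For c), the mean of $\lceil36/\eta^2\rceil$ answers is within $\eta/3$ of the target with probability $3/4$. Among $\lceil8\ln(1/\sigma)\rceil$ such means, more than half have this property with probability $1-\sigma$. In that case some mean is within $2\eta/3$ of more than half of the means, and any such mean is within $\eta$ of the target.
\end{proof}

\begin{Cor}\label{Cor:tour}
Given $p$ points of $Q$ with pairwise distances at most $r$, one can find, with probability $1-\sigma$, one whose value is within $\eta$ of the best, using $Cpr^2\eta^{-2}\ln(1/\sigma)$ calls.
\end{Cor}
\begin{proof}
Run a knock-out tournament. In round $i\ge1$, decide each match by Proposition~\ref{Prop:est}a) with accuracy $\eta_i=0.9^i\eta/9$ and failure probability $2^{-i}\sigma$. If the estimate in the match of the currently best point is accurate, the best remaining value rises by at most $\eta_i$. Summing over $i$ gives the accuracy and the probability. Round $i$ has at most $2^{1-i}p$ matches, and $\sum_i i\,2^{-i}\,0.81^{-i}<\infty$.
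\end{proof}

We also need a packing bound. For $n\ge2$ and $j\ge0$, put
\[
r_j=2^{1-j},\qquad m_j=(800\cdot2^j)^{n-1}.
\]

\begin{Prop}\label{Prop:pack}
Let $G$ be a nonempty convex compact set in a ball of radius $2$. A set of points with pairwise distances at least $r_j$, each within $4r_j$ of $\partial G$, has at most $m_j/2$ elements.
\end{Prop}
\begin{proof}
Put $r=r_j$ and $\rho=9r/2$, and let $\omega_n$ be the volume of the unit ball. The open balls of radius $r/2$ around the points are disjoint and lie in the $\rho$-neighborhood of $\partial G$. This neighborhood is swept by the boundaries of the inner and outer parallel sets of $G$, which are convex and lie in a ball of radius $2+\rho$. Surface area is monotone on convex sets. So, by the coarea formula, the neighborhood has volume at most $2\rho\,n\omega_n(2+\rho)^{n-1}$. Hence the number of points is at most
$18n(4/r+9)^{n-1}\le(396\cdot2^j)^{n-1}\le m_j/2$.
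\end{proof}

\section{Selection and bounds for probability of large deviation}
Applied to the whole list, Corollary~\ref{Cor:tour} gives the best-arm bound $T\le CKT_0$. We now describe a pruning procedure which improves on it, and then state and prove the main result. Let $n\ge2$, and let $x^\circ$ be a best candidate.

\paragraph{The tree.} Fix $a_0\in S$ and put $X_0=\{a_0\}$. Since the oracle does not see additive constants, we assume $f(a_0)=0$. For $j\ge1$, let $X_j\supset X_{j-1}$ be a maximal subset of $S$ with pairwise distances greater than $r_j$. The nodes of level $j$ are the pairs $(a,j)$ with $a\in X_j$, and $a$ is called the center of the node. The parent of $(a,j)$ is $(a',j-1)$, where $a'$ is a point of $X_{j-1}$ nearest to $a$. Thus $\|a-a'\|\le r_{j-1}$. We stop at a sufficiently large level where $X_j=S$, so the leaves are the candidates.

All descendants of $(a,j)$ have their centers in
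\[
B(a,j)=\{x\in Q:\|x-a\|\le2r_j\}.
\]
By comparison of volumes, $(a,j)$ has at most $(5\cdot2^{i-j})^n$ descendants at level $i\ge j$. In particular, it has at most $10^n$ children.

\paragraph{Pruning.} The parameters are a depth $\ell\ge0$, an accuracy $\eta$, weights $p_j>0$ with $\sum_{j\ge1}p_j\le1$, and failure probabilities $\sigma_j$. Let $W_0$ consist of the root. For $j=1,\dots,\ell$, do the following.
\begin{enumerate}
\item Let $A_j$ be the set of children of the nodes of $W_{j-1}$.
\item For each $(a,j)\in A_j$, with parent $(a',j-1)$, estimate $f(a)-f(a')$ and $\min_{B(a,j)}f-f(a)$ by Proposition~\ref{Prop:est}, each with accuracy $p_j\eta$ and failure probability $\sigma_j$.
\item Let $\hat f(a)$ be the sum of the estimates of the first kind along the path from the root. The \emph{score} of the node is $\hat f(a)$ plus its estimate of the second kind.
\item Let $W_j$ consist of the $m_j$ nodes of $A_j$ with the lowest scores, or of all of $A_j$ if there are fewer.
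\end{enumerate}
Since $|A_j|\le10^nm_j$, level $j$ takes at most
\begin{equation}\label{eq:cost}
C\,10^nm_j\,4^{-j}(p_j\eta)^{-2}\ln(1/\sigma_j)
\end{equation}
calls. Call a node of $A_j$ \emph{faulty} if one of its two estimates misses the required accuracy. Call it \emph{spoiled} if it or one of its ancestors is faulty. For an unspoiled node, $|\hat f(a)-f(a)|\le\eta$, and the score is within $2\eta$ of $\min_{B(a,j)}f$.

\begin{Prop}\label{Prop:prune}
Suppose that no ancestor of $x^\circ$ is faulty and that, for each $j\le\ell$, fewer than $m_j/2$ nodes of $A_j$ are spoiled. Then either $x^\circ$ descends from a node of $W_\ell$, or some node of $W_1\cup\dots\cup W_\ell$ has a center $a$ with $f(a)\le f(x^\circ)+4\eta$.
\end{Prop}
\begin{proof}
If the first alternative fails, some ancestor of $x^\circ$ lies in $A_j\setminus W_j$ for some $j$. Its score is at most $f(x^\circ)+2\eta$. Hence $W_j$ has exactly $m_j$ nodes, all with scores at most $f(x^\circ)+2\eta$. More than $m_j/2$ of them are unspoiled, and for these $B(a,j)$ meets the convex set
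$G=\{x\in Q:f(x)\le f(x^\circ)+4\eta\}$.
If such a center $a$ is outside $G$, it is within $2r_j$ of $\partial G$. By Proposition~\ref{Prop:pack}, this happens for at most $m_j/2$ nodes. So one of the centers lies in $G$.
\end{proof}

We state the main result in the original scale.

\begin{Th}\label{Th:main}
Let $K\ge2$, $0<\sigma\le1/8$ and $0<\e\le MR/512$. Put $T=T(n,K,\e,\sigma)$,
\[
K_*=\Big(\frac{MR}{128\e}\Big)^{(n-1)/2},\qquad L=\ln\min\Big\{K,\frac{MR}{\e}\Big\}.
\]
\begin{enumerate}
\item[a)] If $n\le2$, then $cT_0\le T\le CT_0$.
\item[b)] If $n=3$, then $cL\,T_0\le T\le CL^4\,T_0$.
\item[c)] If $n\ge4$ and $K\le K_*$, then
\[
c\,K^{\frac{n-3}{n-1}}\,T_0\le T\le C\,K^{\frac{n-3}{n-1}}\,T_0 .
\]
\item[d)] If $n\ge4$ and $K>K_*$, then
\[
c_n\Big(\frac{MR}\e\Big)^{\frac{n-3}2}T_0\le T\le C_n\Big(\frac{MR}\e\Big)^{\frac{n-3}2}\ln^3\Big(\frac{MR}\e\Big)\,T_0 .
\]
\end{enumerate}
The upper bounds in c) and d) hold for all $K$.
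\end{Th}

\begin{proof}
Again let $M=R=1$.

\medskip\noindent\emph{Upper bounds in a), b), c).}
The case $n=1$ reduces to $n=2$ by placing $Q$ in the plane. Put $\Gamma=160000$, so that $n10^nm_j\le(\Gamma2^j)^{n-1}$. Let $\ell$ be the largest integer $\ell\ge1$ with $(\Gamma2^\ell)^{n-1}\le K$, and let $\ell=0$ if there is none. In both cases
\begin{equation}\label{eq:ell}
K<(\Gamma2^{\ell+1})^{n-1}.
\end{equation}
Take $\eta=\e/5$ and the following weights, whose sum over $j\ge1$ is at most $1$:
\[
p_j=\begin{cases}
2^{-j/4}/12,& n=2,\\
1/(2\ell),& n=3,\ j\le\ell,\\
2^{-|j-\ell|/4}/12,& n=3,\ j>\ell,\ \text{ or }\ n\ge4 .
\end{cases}
\]

We first choose $\sigma_j$ so that the hypothesis of Proposition~\ref{Prop:prune} holds with probability $1-\sigma/2$. For $n\le3$, take
\begin{equation}\label{eq:union}
\sigma_j=\sigma p_j/(4\cdot10^nm_j).
\end{equation}
By the union bound, with probability $1-\sigma/2$ no node is faulty.

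For $n\ge4$, take $\sigma_j=4^{j-\ell}\sigma'$ with $\sigma'=\sigma/(28\cdot50^n)$. Given the earlier levels, a node of $A_j$ is faulty with probability at most $2\sigma_j$. A faulty node of level $j$ spoils at most $(5\cdot2^{i-j})^n$ nodes of level $i$. So the expected number of spoiled nodes in $A_i$ is at most
\[
\sum_{j\le i}2\sigma_j\,10^nm_j\,(5\cdot2^{i-j})^n
=2\cdot50^nm_i\sum_{j\le i}2^{i-j}\sigma_j\le4\cdot50^n\,4^{i-\ell}\sigma'm_i .
\]
By Markov's inequality, the probability that some $A_i$ has at least $m_i/2$ spoiled nodes is at most $11\cdot50^n\sigma'$. Some ancestor of $x^\circ$ is faulty with probability at most $\sum_j2\sigma_j\le3\sigma'$. The total is at most $\sigma/2$.

After pruning, let $Y\subset S$ consist of the centers of the nodes of $W_0,\dots,W_\ell$ and of all candidates descending from $W_\ell$. By Proposition~\ref{Prop:prune}, $\min_Yf\le f(x^\circ)+4\eta$. Call a node \emph{live} if it is a leaf from $Y$ or an ancestor of one. Each level has at most $K$ live nodes. For $j\le\ell$, a live node of level $j$ has the same center as a node of $W_0\cup\dots\cup W_j$. So there are at most $m_0+\dots+m_j\le2m_j$ of them.

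Now go up the tree. A live leaf is its own winner. The winner of a live node of level $j-1$ is chosen among the winners of its live children by Corollary~\ref{Cor:tour}, with accuracy $p_j\eta$ and failure probability $p_j\sigma/2$. These points have pairwise distances at most $4r_{j-1}$. With probability $1-\sigma/2$, all the tournaments on the path from a best point of $Y$ to the root succeed. Then the winner of the root has value at most $\min_Yf+\eta\le f(x^\circ)+\e$.

It remains to count the calls. Put $w_j=(\Gamma2^j)^{n-1}4^{-j}$ for $j\le\ell$ and $w_j=K4^{-j}$ for $j>\ell$. We use \eqref{eq:cost} for the pruning and Corollary~\ref{Cor:tour} for the tournaments.

For $n\ge4$ we have $\ln(1/\sigma_j)\le Cn(1+\ell-j)\ln(1/\sigma)$, and the factor $n$ is absorbed by the choice of $\Gamma$. Also $w_j\le K4^{-\ell}2^{-|j-\ell|}$. The total is therefore at most
\[
CT_0\sum_jw_jp_j^{-2}(1+|j-\ell|)\le CK4^{-\ell}\,T_0\overset{\eqref{eq:ell}}{\le}CK^{1-\frac2{n-1}}\,T_0 .
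\]

For $n=2$, inequality \eqref{eq:ell} gives $w_j\le2\Gamma2^{-j}$ for all $j$. The total is at most $CT_0\sum_j2^{-j/2}(1+j)\le CT_0$.

For $n=3$, we have $w_j=\Gamma^2$ for $j\le\ell$ and $w_j\le C4^{\ell-j}$ for $j>\ell$. Since $\ln(1/\sigma_j)\le C\ell\ln(1/\sigma)$, the total is at most $C(1+\ell)^4T_0\le C(\ln K)^4T_0$. We may first replace $S$ by a maximal $\e/2$-separated subset, which has at most $(1+4/\e)^3$ points, and then work with accuracy $\e/2$. This turns $\ln K$ into $CL$.

\medskip\noindent\emph{Upper bound in d).}
Let $\eta=\e/16$, and choose $\ell$ so that $r=r_\ell$ satisfies $3\eta<r^2\le12\eta$. Prune with $p_j=2^{-|j-\ell|/4}/12$ and with $\sigma_j$ from \eqref{eq:union}. With probability $1-\sigma/2$ no node is faulty. By \eqref{eq:cost}, this takes at most $C_n\e^{-(n+1)/2}\ln(1/(\e\sigma))$ calls.

The \emph{cell} of a node of $W_\ell$ is the set of candidates descending from it. It has diameter at most $4r$. We make $P$ steps of the following local version of Kelley's method, with $P$ fixed below. At step $t$, choose $x_t$ in the union of the cells to minimize
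\[
\mu_t(x)=\max\big\{\hat v_s+\langle\hat g_s,x-x_s\rangle:\ s<t,\ x_s\text{ is in the same cell as }x\big\},
\]
where $\max\emptyset=-\infty$. Let $a$ be the center of the cell of $x_t$. Let $\hat v_t$ be $\hat f(a)$ plus an estimate of $f(x_t)-f(a)$ with accuracy $\eta$. Let $\hat g_t$ be an estimate of $g_t=\E g(x_t,\xi)$ with accuracy $\eta/(4r)$. Each of these estimates is given failure probability $\sigma/(4P)$, so a step takes at most $C\e^{-1}\ln(P/\sigma)$ calls.

The output is the point with the smallest estimated value among the $x_t$ and the centers of $W_1,\dots,W_\ell$. With probability $1-\sigma$ all estimates are accurate, which we assume from now on. All estimated values are then within $2\eta$ of the true ones. So it suffices to show that one of these points has value at most $f(x^\circ)+12\eta$. By Proposition~\ref{Prop:prune}, we may assume that $x^\circ$ lies in one of the cells. Suppose that $\Delta_t=f(x_t)-f(x^\circ)>12\eta$ for all $t\le P$. We will bound $P$.

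On the cell of $x_s$, the estimated cut $\hat v_s+\langle\hat g_s,x-x_s\rangle$ is within $3\eta$ of $f(x_s)+\langle g_s,x-x_s\rangle\le f(x)$. Hence $\mu_t(x_t)\le\mu_t(x^\circ)\le f(x^\circ)+3\eta$. It follows that, for $s<t$ with $x_s,x_t$ in the same cell,
\begin{equation}\label{eq:cut}
\langle g_s,x_s-x_t\rangle\ge\Delta_s-6\eta\ge\Delta_s/2 .
\end{equation}
Discard the last step made in each cell, which removes at most $m_\ell$ steps. By \eqref{eq:cut}, each remaining step satisfies $\Delta_s/(8r)\le\|g_s\|\le1$, and also $12\eta<\Delta_s\le2$.

Each center of $W_\ell$ has at most $11^n$ centers within distance $5r$, including itself. So the cells can be colored with $11^n$ colors in such a way that points of different cells of the same color are at distance at least $r$. Split the remaining steps into at most $C_n\ln^2(1/\e)$ classes so that, within a class, the color is the same and
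\[
\Delta\le\Delta_s\le\tfrac98\Delta,\qquad\gamma\le\|g_s\|\le2\gamma
\]
for some $\Delta\ge12\eta$ and $\gamma\le1$.

Fix a nonempty class and put $h=\Delta/\gamma$, so that $r^2\le12\eta\le h\le16r$. Define
\[
\tau=r^2/h\le1,\qquad\nu_s=g_s/\|g_s\|,\qquad z_s=x_s+\tau\nu_s .
\]
The convex set $D=\{x\in Q:f(x)\le f(x^\circ)+\frac98\Delta\}$ contains all the $x_s$ of the class. By the subgradient inequality,
\begin{equation}\label{eq:supp}
\langle\nu_s,y-x_s\rangle\le h/8\qquad\text{for all }y\in D .
\end{equation}
For $s<t$ in the class we use
\[
\|z_s-z_t\|^2\ge\|x_s-x_t\|^2+2\tau\langle\nu_s-\nu_t,x_s-x_t\rangle .
\]
If the two points are in the same cell, \eqref{eq:cut} and \eqref{eq:supp} show that the inner product is at least $h/4-h/8$. Then $\|z_s-z_t\|^2\ge r^2/4$. If they are in different cells, the inner product is at least $-h/4$ by \eqref{eq:supp}. Then $\|z_s-z_t\|^2\ge r^2-r^2/2$. So the $z_s$ have pairwise distances at least $r/2=r_{\ell+1}$.

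Let $G$ be the closed $\tau$-neighborhood of $D$. Then $z_s\in G$, and \eqref{eq:supp} gives $\langle\nu_s,y-z_s\rangle\le h/8\le2r$ for all $y\in G$. So $z_s$ is within $2r=4r_{\ell+1}$ of $\partial G$. By Proposition~\ref{Prop:pack}, the class has at most $m_{\ell+1}/2$ elements.

Thus $P\le C_n\e^{-(n-1)/2}\ln^2(1/\e)$. Taking $P$ to be the least integer above this bound gives a contradiction. The total number of calls is at most $C_n\e^{-(n+1)/2}\ln^2(1/\e)\ln(1/(\e\sigma))$, as required.

\medskip\noindent\emph{Lower bounds.}
Let $Q$ be the unit ball, let $S=\{x_1,\dots,x_k\}$ with $2\le k\le K$ lie on the unit sphere, and let $f_0(x)=\|x\|^2/4$. We will construct functions $f_1,\dots,f_k$ together with oracles. Consider a method which makes at most $T$ calls and returns an $(\e,\sigma)$-solution for each $f_i$.

Let $\Prob_i$ be the law of its run on $f_i$, and let $E_i$ be the event that its output is $\e$-optimal in $S$ for $f_i$. Let $\kappa_i(x)$ be the Kullback--Leibler divergence of the answer at $x$ for $f_0$ from the answer for $f_i$. If $\Prob_0(E_i)\le1/2$, then $\Prob_i(E_i)\ge1-\sigma$ and the data processing inequality give
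\[
{\rm KL}(\Prob_0\|\Prob_i)\ge\tfrac12\ln\tfrac1{4\sigma}\ge\tfrac16\ln\tfrac1\sigma .
\]
If this holds for at least $k/2$ indices, the chain rule for the divergence yields
\begin{equation}\label{eq:LB}
T\,\sup_{x\in Q}\sum_{i=1}^k\kappa_i(x)\ge\frac k{12}\ln\frac1\sigma .
\end{equation}

For $n\ge2$ we can choose the points with pairwise distances at least $t=k^{-1/(n-1)}$. Indeed, the caps of radius $t$ around a maximal $t$-separated subset of the sphere cover it. Each cap is part of the boundary of a convex subset of a ball of radius $t$, so it has at most the fraction $t^{n-1}$ of the total area.

Suppose that $t^2\ge128\e$, which means $k\le K_*$. Put
\[
\varphi(y)=\big(\max\{1-\|y\|^2,0\}\big)^2,\qquad
\psi_i(x)=2\e\,\varphi\big(2(x-x_i)/t\big),\qquad f_i=f_0-\psi_i .
\]
The gradient of $\varphi$ is Lipschitz, $\|\nabla\varphi\|\le2$, and $\nabla^2\varphi\preceq8I$ off the unit sphere. Hence $\|\nabla\psi_i\|\le8\e/t\le1/16$ and $\nabla^2\psi_i\preceq64\e t^{-2}I\preceq I/2$, so $f_i$ is convex. Its only $\e$-optimal candidate is $x_i$. The events $E_i$ are therefore disjoint, and \eqref{eq:LB} applies.

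The open balls $U_l$ of radius $t/2$ around the points $x_l$ are disjoint. Outside them, every oracle returns $x/2$. At $x\in U_l$ it returns $(x+\zeta u)/2$, where $u$ is the unit vector from $x_l$ towards $x$ (a fixed unit vector if $x=x_l$) and $\zeta=\pm1$ is random. The mean of $\zeta$ is $b=2\|\nabla\psi_l(x)\|\le1/8$ for the function $f_l$, and zero for all the other functions. These oracles are unbiased and bounded by $1$. At any $x$, at most one $\kappa_i(x)$ is nonzero, and it equals $-\frac12\ln(1-b^2)\le b^2\le256\e^2/t^2$. So \eqref{eq:LB} gives
\[
T\ge c\,kt^2\,T_0=c\,k^{\frac{n-3}{n-1}}\,T_0 .
\]
Taking $k=K$ proves c), and taking $k=\lfloor K_*\rfloor$ proves d). The same construction with two antipodal points and $t=1$ gives $T\ge cT_0$ in every dimension, which proves a).

For b), let $n=3$, $k=\min\{K,\lfloor K_*\rfloor\}$ and $t=k^{-1/2}$. If $k<1600$, then $L\le C$ and the bound $T\ge cT_0$ suffices. Otherwise $\ln k\ge cL$, and we put
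\[
\lambda=\frac{4\e}{\ln(1+k/400)}\le\frac{t^2}{32},\qquad
f_i(x)=f_0(x)+\frac\lambda2\ln\big(t^2+\|x-x_i\|^2\big).
\]
The Hessian of the added term is at least $-\lambda t^{-2}I$, and its gradient has norm at most $\lambda/(2t)\le1/64$. So $f_i$ is convex, and the oracle $\nabla f_i(x)+\xi$ with $\xi\sim{\rm N}(0,I/12)$ satisfies \eqref{eq:As}. For this oracle,
\[
\kappa_i(x)\le\frac{6\lambda^2}{t^2+\|x-x_i\|^2}.
\]

At most $24(s/t+1/2)^2$ candidates lie within distance $s$ of any point. To see this, note that the disjoint balls of radius $t/2$ around them lie in the intersection of a spherical shell of thickness $t$ with a ball of radius $s+t/2$. That intersection has volume at most $4\pi t(s+t/2)^2$.

A candidate at distance more than $1/20$ from $x_i$ is worse than $x_i$ for $f_i$ by more than $2\e$. By the count above with $s=1/20$, each output belongs to at most $k/4$ of the events $E_i$. Hence $\sum_i\Prob_0(E_i)\le k/4$, and \eqref{eq:LB} applies. Using the count with $s=t,2t,4t,\dots$ gives $\sum_i\kappa_i(x)\le C\lambda^2k\ln k$. Therefore
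\[
T\ge\frac{c\ln(1/\sigma)}{\lambda^2\ln k}\ge cL\,T_0 . \qedhere
\]
\end{proof}

The same hard functions give two more facts. First, with the oracle $\nabla f_i(x)+\xi$, $\xi\sim{\rm N}(0,I/(4n))$, one has $\sum_i\kappa_i(x)\le128n\e^2/t^2$ for the bumps $\psi_i$. So the lower bounds remain valid, with constants divided by $n$, for problems in which every realization $f(x,\xi)=f(x)+\langle\xi,x\rangle$ is convex. Second, if the oracle returns a value $f(x)$ with independent ${\rm N}(0,M^2R^2)$ noise instead of a subgradient, then $\sum_i\kappa_i(x)\le2\e^2/(MR)^2$. Such an oracle needs $cKT_0$ calls for all $n\ge2$ and $K\le K_*$. In the plane, noisy subgradients are thus better than noisy values for choosing a candidate, by a factor of order $K$.

In summary, the cost of choosing among $K$ solutions without function values is determined up to absolute constants for $n\le2$, and for $n\ge4$ with $K\le K_*$. The plain tournament of Corollary~\ref{Cor:tour} is optimal in this last range once $n\ge\ln K$. Since the bound in d) does not depend on $K$, it also covers the minimization of a convex function over an arbitrary compact set $S\subset Q$. The exact powers of the logarithms in b) and d) remain open. The lower bounds concern worst-case lists, and do not exclude cheaper methods when a fixed fraction of the candidates is known to be good. In the terms in which \cite{DGL} states Nesterov's question, finding out which of $K$ experts has the best answer can take the wise man $K^{(n-3)/(n-1)}$ times longer than producing an equally good answer himself.

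\end{document}
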